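# Individually Optimal Multi-Agent Path Finding on Obstacle-Free Grids: Hardness on Five Columns and an ETH-Tight Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution to Multi-Agent Path Finding (MAPF) is *individually optimal* if every agent follows a shortest path without waiting. Geft (2023) proved that deciding whether one exists is NP-hard on 2D grids with holes and three directions of motion. His construction uses a cubic number of cells to encode a planar formula, and he conjectured that it can be made smaller. We encode an arbitrary 3-SAT formula with $m$ clauses in an obstacle-free grid with five columns and $O(m)$ rows, still with three directions. Under the Exponential Time Hypothesis (ETH), this excludes running time $2^{o(|V|)}$ on grids with $|V|$ cells, both for finding an individually optimal solution and for minimizing flowtime. For the former problem we give a matching $2^{O(|V|)}$ algorithm on all obstacle-free grids, so under ETH the size of our construction is optimal. A second construction, with holes and $O(m\log m)$ cells, also covers makespan and 2-colored MAPF. Under ETH, it determines the complexity of time-optimal 2-colored MAPF on grids up to a logarithmic factor in the exponent.

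## 1 Introduction

In MAPF, agents must reach their targets in a graph without colliding. The standard time objectives are *makespan*, the latest arrival time, and *flowtime*, the sum of the arrival times. Both are NP-hard to optimize on 2D grids, the setting of most applications.

NP-hardness leaves a wide range of running times open. Many NP-hard problems can be solved in time $2^{O(\sqrt{|V|})}$ on planar graphs, and in polynomial time on grids of constant width. We ask whether time-optimal MAPF admits such savings.

### Previous work and remaining questions

Hardness for time objectives was shown for planar graphs by Yu (2016) and for grids with holes by Banfi, Basilico, and Amigoni (2017). Makespan is also hard without holes (Demaine et al. 2019), even when it is bounded by a constant (Eiben, Ganian, and Kanj 2023). Geft (2026) treats both objectives on subdivided stars, which have unbounded degree and so are not grids.

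The closest work is that of Geft (2023). Let $\Delta$ be the optimal flowtime minus the sum of the start–target distances. Geft shows that on grids with holes and three directions of motion, it is NP-hard to decide whether $\Delta=0$, and to optimize either objective for two teams of interchangeable agents. With two directions, he decides whether $\Delta=0$ in polynomial time.

**Size of hard instances.** Geft turns a planar formula with $n$ variables and $m$ clauses into $O(m^3+nm^2)$ cells, and conjectures that fewer suffice. Planar 3-SAT is itself solvable in time $2^{O(\sqrt m)}$, so even a linear version of that reduction would not give a fully exponential lower bound.

Geft and Halperin (2022) give a linear reduction from 3-SAT for the *distance* objective, where waiting is free. They point out that the known grid reductions for time objectives are not linear, and they call for matching upper and lower bounds. This leads to **(Q1)**: how few cells can a hardness construction for time-optimal MAPF use?

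**Shape of hard instances.** Geft's instances draw the formula in the plane using obstacles, and they grow in both dimensions. We ask **(Q2)**: is deciding whether $\Delta=0$ still hard in an empty corridor of constant width?

### Contribution

We answer Q2 affirmatively with a linear-size reduction to five columns (Theorem 1). This also proves Geft's conjecture. To our knowledge, it is the first linear reduction from 3-SAT for a time objective on grids. A matching algorithm (Theorem 3) shows that, under ETH, the answer to Q1 for $\Delta=0$ on obstacle-free grids is $\Theta(m)$. We also obtain all of Geft's hard variants from a single construction with $O(m\log m)$ cells (Theorem 2).

| Work | Problem | Grid | Reduction from | Cells |
|---|---|---|---|---|
| Geft and Halperin (2022) | distance | 3 rows, holes | 3-SAT | $O(m)$ |
| Geft (2023) | $\Delta=0$; flowtime and makespan, also 2-colored | holes | planar 3-SAT | $O(m^3+nm^2)$ |
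| **Theorem 1** | $\Delta=0$; flowtime | 5 columns, no holes | 3-SAT | $O(m)$ |
| **Theorem 2** | $\Delta=0$; flowtime and makespan, also 2-colored | $O(\log m)$ columns, holes | 3-SAT | $O(m\log m)$ |

*Table 1: Sizes of hardness constructions on grids.*

We use several earlier ideas. Opposing traffic drives the reductions of Yu (2016) and Geft (2023). Demaine et al. (2019) choose start positions so that selected agents meet. Grouping agents by diagonals comes from Geft's algorithm. The main new idea is that all the connections of the formula can share the same four columns, with a fifth column of targets determining which encounters matter.

## 2 Problem Definition

An instance consists of a graph $G=(V,E)$ and $N$ agents with distinct starts and distinct targets. In each time step, every agent waits or crosses an edge. Two agents may not occupy the same vertex or cross an edge in opposite directions at the same time. An agent may enter a vertex that another is leaving, and agents remain at their targets once they finish (Stern et al. 2019). In *2-colored* MAPF there are two teams, and an agent may finish at any target of its team.

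Here $V$ is the set of free cells $(x,y)$ of a rectangle, with $x$ increasing rightward and $y$ upward. The grid is *obstacle-free* if all cells are free.

We use ETH in the following form (Impagliazzo, Paturi, and Zane 2001): 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

**Phases and meeting heights.** An *up agent* moves only up or right, and a *down agent* only down or right. Neither waits before reaching its target. The *phase* of an agent starting at $(x,y)$ is $y+x$ for an up agent and $y-x$ for a down agent. An up agent of phase $p$ and a down agent of phase $q$ have *meeting height* $(p+q)/2$. We view paths as polygonal curves, so they also have points at half-integer heights.

**Lemma 1.** *Paths of up and down agents are collision-free if and only if all of the following hold.*

* *(a) Two up agents of equal phase have disjoint paths, and likewise for two down agents.*
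* *(b) The paths of an up agent and a down agent have no common point at their meeting height.*
* *(c) An agent that visits another agent's target does so before its owner arrives.*

*Moreover, at a common cell below their meeting height an up agent comes before a down agent, and above that height it comes after.*

*Proof.* An up agent of phase $p$ that visits $(x,y)$ reaches it at time $x+y-p$. A down agent of phase $q$ reaches it at time $x-y+q$. Agents of the same kind therefore reach a common cell together exactly when their phases agree. For agents of different kinds, the times differ by $2y-p-q$. This gives (b) at integer heights, as well as the last sentence. Every other vertex conflict involves an agent that has already finished, which is (c).

An edge conflict requires an up agent and a down agent on an edge between $(x,y)$ and $(x,y+1)$. They cross it together exactly when $x+y-p=x-(y+1)+q$, that is, when their meeting height is $y+\frac12$. ∎

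## 3 Hardness Results

**Theorem 1.** *Given a 3-SAT formula with $m$ clauses, one can construct in polynomial time a MAPF instance on an obstacle-free grid with 5 columns and $O(m)$ rows that has an individually optimal solution if and only if the formula is satisfiable. No shortest path of an agent uses a left move.*

*Hence deciding whether $\Delta=0$ and minimizing flowtime are NP-hard on such grids. Under ETH, neither can be done in time $2^{o(|V|)}$.*

**Theorem 2.** *Given a 3-SAT formula with $m$ clauses, one can construct in polynomial time a number $D$ and a MAPF instance on a grid with holes, with $O(\log m)$ columns and $O(m)$ rows. Its $N$ agents form two teams, and each agent is at distance $D$ from its target. The following hold.*

1. *If the formula is satisfiable, there is an individually optimal solution without left moves. It has makespan $D$ and flowtime $ND$.*
2. *Otherwise, every solution has makespan greater than $D$ and flowtime greater than $ND$, even in the 2-colored instance.*

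*Hence, under ETH, neither objective can be optimized on grids with holes in time $2^{o(|V|/\log|V|)}$, for labeled or for 2-colored MAPF.*

**The base problem.** We assume that each clause of the formula $\phi$ has one to three literals, on distinct variables, and that each variable occurs twice positively and once negatively.

This form is obtained as in Tovey (1984). Duplicate all clauses, so that each variable occurs at least twice. Replace the occurrences of each variable by fresh variables $v_1,\dots,v_k$, and add the clauses $\bar v_i\vee v_{i+1}$ cyclically. Finally, negate each fresh variable that occurs twice negatively. The number of clauses grows by a factor of at most 8.

From now on, $n$ and $m$ refer to this formula. It has $3n\le 3m$ occurrences.

### A linear construction on five columns

**Reduction outline.** Each variable sends a group of agents upward in columns 1 and 3. Each clause sends a group downward in columns 2 and 4. An agent cannot move left, so it remembers having been pushed into the right-hand column of its pair.

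A variable gadget pushes the agent of at least one of its two literals, declaring that literal false. A clause gadget pushes the agent of at least one of its occurrences, selecting it as true.

Unrelated groups pass each other freely. If the variable occurs in the clause, three agents have their targets in column 5, exactly where the groups meet. These three cannot all finish if a false literal has been selected. We begin by giving each occurrence its own meeting place.

**Lemma 2.** *One can compute distinct labels $\lambda(v)\in[1,m]$ for the variables and $\lambda(C)\in[12m+1,22m]$ for the clauses such that the sums $\lambda(v)+\lambda(C)$, over all pairs with $v$ occurring in $C$, are distinct.*

*Proof.* Label the variables $1,\dots,n$ and label the clauses greedily. For the next clause, fewer than $m$ values are already used. At most $3\cdot 3m$ values would repeat an earlier sum. One of the $10m$ candidates therefore remains. Sums within a clause differ because its variables differ. ∎

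**The details.** The grid has columns $1,\dots,5$ and rows $1,\dots,450m$. *Block* $B$ consists of the heights in $[10B,10B+10)$. For an occurrence $o$ of $v$ in $C$, its *test block* is $B_o=\lambda(v)+\lambda(C)$.

We describe the gadget of a variable or clause $g$ in local coordinates. It is then translated up by $20\lambda(g)$, which places it in block $2\lambda(g)$ and adds $20\lambda(g)$ to its phases.

*Variable gadget.* The gadget of $v$ sends out five up agents, namely a *literal agent* for each literal and a *probe* for each occurrence.

| Agent | Start | Phase |
|---|---|---|
| literal agent $a_{\bar v}$ | $(1,1)$ | 2 |
| probe $u_o$ of the negative occurrence | $(1,4)$ | 5 |
| literal agent $a_v$ | $(1,5)$ | 6 |
| probe $u_o$ of the positive occurrence with the lower test block | $(2,7)$ | 9 |
| probe $u_o$ of the other positive occurrence | $(1,8)$ | 9 |

The gadget also has six *helpers*, with the following starts and targets:

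$$
\begin{aligned}
h_1&:(1,3)\to(3,1), & h_2&:(2,4)\to(3,3), & h_3&:(3,5)\to(4,4),\\
h_4&:(1,6)\to(3,4), & h_5&:(2,5)\to(3,6), & h_6&:(3,4)\to(4,5).
\end{aligned}
$$

*Clause gadget.* Let $C$ have $s$ occurrences, numbered $i=0,\dots,s-1$. The $i$-th occurrence $o$ has three down agents.

| Agent | Start | Phase |
|---|---|---|
| *selector* $b_o$ | $(2,2i+3)$ | $2i+1$ |
| *guard* $d_o$ | $(2,2i+2)$ | $2i$ |
| *guard* $e_o$ | $(4,2i+4)$ | $2i$ |

The gadget also has a *checker*, an up agent of phase 3 that goes from $(1,2)$ to $(3,s+1)$.

We call helpers and checkers *local agents*, and the other gadget agents *travelers*.

*Gates.* Two further agents start on their own targets, $(2,40m)$ and $(3,240m)$. They never move in an individually optimal solution, so we treat these two cells as blocked.

*Targets of travelers.* Let $o$ be an occurrence of the literal $\ell$. Let $p$ and $q$ be the phases of $a_\ell$ and $d_o$ after translation. Then $u_o$, $e_o$ and $b_o$ have phases $p+3$, $q$ and $q+1$. Put
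$$y_o=(p+q)/2\in 10B_o+\{1,\dots,5\}.$$
The targets of $d_o$, $e_o$ and $u_o$ are $(5,y_o)$, $(5,y_o+1)$ and $(5,y_o+2)$, respectively.

The selectors get distinct targets in column 5, in rows $[50m,53m)$. The literal agents get distinct targets in column 5, in rows $[238m,240m)$.

**Size of the construction.** The instance $M$ has $2250m$ cells. From bottom to top, it contains:

1. the variable gadgets;
2. the lower gate;
3. the selectors' targets;
4. the *middle blocks* $12m+2,\dots,23m$, which include all test blocks;
5. the literal agents' targets;
6. the upper gate;
7. the clause gadgets.

By Lemma 2, the starts are distinct and the targets are distinct.

In local coordinates, all up phases lie in $[2,9]$ and all down phases lie in $[0,5]$. Agents of different gadgets thus have different phases. An up agent of gadget $g$ and a down agent of gadget $g'$ have their meeting height in
$$10\bigl(\lambda(g)+\lambda(g')\bigr)+[1,7].\tag{1}$$

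**What the gadgets enforce.** For the next three lemmas, fix an individually optimal solution of $M$. A literal agent is *pushed* if it uses only columns $\ge3$ above the lower gate. A selector is *pushed* if it uses only columns $\ge 4$ below the upper gate.

**Lemma 3.** *For every variable $v$, at least one of $a_v$ and $a_{\bar v}$ is pushed.*

*Proof.* A literal agent whose first move is right must pass to the right of the lower gate, so it is pushed. Suppose that both agents move up first. In local coordinates, the first moves of all helpers are then forced.

* Since $a_{\bar v}$ takes $(1,2)$, helper $h_1$ takes $(2,3)$. Hence $h_2$ takes $(3,4)$, and $h_3$ takes $(4,5)$.
* Since $h_4$ cannot swap with $a_v$, it takes $(2,6)$. Hence $h_5$ takes $(3,5)$, and $h_6$ takes $(4,4)$.

In the second step $h_3$ and $h_6$ must swap, a contradiction. ∎

**Lemma 4.** *Every clause has a pushed selector.*

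*Proof.* The checker visits the local cell $(2,i+2)$ for some $0\le i<s$. This row is its meeting height with the $i$-th selector. That selector starts in column 2 above this row, so by Lemma 1(b) it passes the row in columns $\ge3$. It must then pass to the right of the upper gate. ∎

**Lemma 5.** *If $o$ is an occurrence of $\ell$, then $a_\ell$ and $b_o$ are not both pushed.*

*Proof.* Suppose they are, and write $y=y_o$.

The meeting height of $a_\ell$ and $d_o$ is $y$. In row $y$, the path of $d_o$ is a segment ending at $(5,y)$, and it avoids a cell of $a_\ell$ in a column $\ge3$. So $d_o$ enters row $y$ from $(4,y+1)$ or $(5,y+1)$. The two guards have disjoint paths by Lemma 1(a), and $(5,y+1)$ is the target of $e_o$. Thus $d_o$ visits $(4,y+1)$, and $e_o$ must enter its target from $(5,y+2)$.

The meeting height of $u_o$ and $b_o$ is $y+2$. In that row, the path of $u_o$ is a segment ending at $(5,y+2)$, and it avoids a cell of $b_o$ in a column $\ge4$. So $u_o$ enters its target from $(5,y+1)$.

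Both $u_o$ and $e_o$ now pass through $(5,y+\frac32)$. This point is at their meeting height, contradicting Lemma 1(b). ∎

*Proof of Theorem 1.* Suppose $M$ has an individually optimal solution. By Lemma 3, some assignment makes true every literal whose agent is not pushed. By Lemmas 4 and 5, this assignment satisfies every clause.

Conversely, fix a satisfying assignment and *select* exactly one true occurrence in each clause. We specify all the paths and then check Lemma 1.

*Paths from the variable gadgets.* Table 2 gives the first steps. The two positive probes, which are omitted, move straight up and stay above the rows used by the helpers.

| Agent | $v$ true | $v$ false |
|---|---|---|
| $a_{\bar v}$ | 11 21 22 23 24 | 11 12 13 14 15 |
| negative probe | 14 15 16 17 18 | 14 24 25 26 27 |
| $a_v$ | 15 16 17 18 19 | 15 25 26 27 28 |
| $h_1$ | 13 12 11 21 31 | 13 23 22 32 31 |
| $h_2$ | 24 23 33 33 33 | 24 34 33 33 33 |
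| $h_3$ | 35 34 44 44 44 | 35 45 44 44 44 |
| $h_4$ | 16 26 25 35 34 | 16 15 14 24 34 |
| $h_5$ | 25 35 36 36 36 | 25 26 36 36 36 |
| $h_6$ | 34 44 45 45 45 | 34 35 45 45 45 |

*Table 2: Positions at times 0 to 4, where $xy$ denotes the local cell $(x,y)$. Neither schedule has a vertex or edge conflict.*

The up travelers then continue vertically, with these exceptions:

* Those in column 2 move to column 3 in row $40m-1$.
* A probe $u_o$ that is still in column 1 moves to column 3 in row $10B_o$.
* A literal agent turns right in its target row.

In particular, the agent of a true literal stays in column 1 throughout the middle blocks.

*Paths from the clause gadgets.* Suppose the $i$-th occurrence is selected. Its selector begins with two right moves, into column 4. All down travelers otherwise move vertically, and each selector turns right in its target row. The checker goes up to local row $i+2$, right to column 3, and up to its target.

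*Final parts of the paths.* The probe and guards of $o$ finish along straight segments through the following cells, where $y=y_o$.

| Agent | $o$ selected | $o$ not selected |
|---|---|---|
| $u_o$ | $(3,y+1),(5,y+1),(5,y+2)$ | $(3,y+2),(5,y+2)$ |
| $e_o$ | $(4,y+1),(5,y+1)$ | $(4,y+2),(5,y+2),(5,y+1)$ |
| $d_o$ | $(2,y),(5,y)$ | $(2,y+1),(4,y+1),(4,y),(5,y)$ |

All these paths are shortest paths, and they avoid the gates.

*Pairs involving a local agent.* A local agent of gadget $g$ stays in block $2\lambda(g)$. By (1) and the distinctness of phases, it satisfies (a) and (b) with every agent of another gadget. It never visits column 5, where the travelers' targets lie.

Within a variable gadget, Table 2 shows that the helpers finish without conflict. Their targets lie in columns 3 and 4, whereas all travelers use columns 1 and 2 in these blocks.

A checker never touches column 4, and it touches column 2 only at its meeting height with the selected selector. That selector is in column 4 at this height, and the other down agents of the gadget move vertically in columns 2 and 4. So (b) holds. The only other agent that can visit the checker's target is the same selector, at time 1. The checker arrives at time $s+1\ge2$, so (c) holds.

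*Condition (a) for travelers.* Equal phases occur only for the two guards of an occurrence and the two positive probes of a variable. The guards' paths are disjoint in both cases above. The probe starting at local cell $(2,7)$ never uses column 1. The other positive probe stays in column 1 until its own test block, which is above the entire path of the first.

*Condition (b) for travelers.* By (1), the relevant meeting heights lie in the middle blocks and are not multiples of 10. At such heights, up travelers move vertically in columns 1 and 3, and down travelers move vertically in columns 2 and 4. The only exceptions are $u_o,d_o,e_o$ in block $B_o$. By Lemma 2, a block is the test block of at most one occurrence. Fix $o$, with $\ell,p,q,y$ as before.

* Consider $u_o$ against the two guards of $o$. Their meeting height is $y+\frac32$. At that height, $(u_o,d_o,e_o)$ are in columns $(5,2,4)$ if $o$ is selected, and $(3,2,5)$ otherwise.
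* Consider $u_o$ against other down travelers. Only its cell in column 4 matters. If $o$ is selected, this is $(4,y+1)$, where it meets phase $q-1$. That phase belongs either to no down agent or to an unselected selector of the same clause, which is in column 2. Otherwise the cell is $(4,y+2)$, where it meets only $b_o$, which is in column 2.
* Consider $d_o$ against other up travelers. Only its cell in column 3 matters. If $o$ is selected, this is $(3,y)$, where it meets only $a_\ell$. Since $\ell$ is true, $a_\ell$ is in column 1. Otherwise the cell is $(3,y+1)$, where it meets phase $p+2$. This is local phase 4 or 8, which no up agent has.
* The guard $e_o$ never touches columns 1 or 3, so it avoids all other up travelers.

*Condition (c) for travelers.* There are only two kinds of visits to another traveler's target: $u_o$ may visit $(5,y+1)$, and $e_o$ may visit $(5,y+2)$. Their meeting height is $y+\frac32$, so in both cases the visitor comes first by Lemma 1.

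The solution is therefore collision-free. Since $|V|=O(m)$, an algorithm with running time $2^{o(|V|)}$ would contradict ETH. ∎

### Makespan and two teams

The instance $M$ stores the formula in the pairing of starts with targets, which a 2-colored instance does not have. For Theorem 2 we store it in the pattern of start cells instead.

**Reduction outline.** We first express $\phi$ as a problem about *tokens* and *lanes* $0,\dots,k$. A token of level $j\in\{1,\dots,k\}$ must be placed either *left*, in lane $j-1$, or *right*, in lane $j$. A *constraint at lane $j$* is a nonempty set of tokens of levels $j$ and $j+1$. It requires that they are not all placed in lane $j$.

Each token also has an integer *index*. The *base* of a constraint is its smallest index. Its *shape* is its set of indices minus the base. In the grid, all constraints with the same lane and shape will share one corridor.

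We use the rearrangeability theorem of Beneš (1964); see also Waksman (1968). It states that every permutation of $\{0,\dots,2^r-1\}$ is a product of $2r-1$ permutations, each of which leaves all bit positions but one unchanged. The factors can be computed in polynomial time.

**Lemma 6.** *From $\phi$ one can compute a token system, with $k=O(\log m)$ and indices in $[0,K)$ for some $8\le K=O(m)$, that has a valid placement if and only if $\phi$ is satisfiable. Tokens that can use a common lane have distinct indices, and the constraints at each lane have at most three shapes.*

*Proof.* Let $2^r$ be the least power of two that is at least $3n$. Set $k=2r$ and $K=2^{r+1}$. Number the occurrences from 0 in two ways: $\pi_1$ keeps the occurrences of each variable consecutive, and $\pi_k$ keeps those of each clause consecutive. Beneš's theorem gives injections $\pi_2,\dots,\pi_{k-1}$ into $[0,2^r)$ and bit positions $t_j$ such that
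$$\pi_{j+1}(o)-\pi_j(o)\in\{0,\pm2^{t_j}\}.$$

For every occurrence $o$ and level $j$, create a token $(o,j)$ with index $2\pi_j(o)+(j\bmod 2)$. The constraints are:

* at lane 0, the set $\{(o,1),(o',1)\}$ for each pair of complementary occurrences;
* at lane $j$ with $0<j<k$, the set $\{(o,j),(o,j+1)\}$ for each $o$;
* at lane $k$, the set $\{(o,k):o\in C\}$ for each clause $C$.

Indices are distinct within a level and differ in parity between consecutive levels. The possible shapes are $\{0,2\}$ and $\{0,4\}$ at lane 0, and $\{0\}$, $\{0,2\}$ and $\{0,2,4\}$ at lane $k$. At any other lane, the shape is determined by $\pi_{j+1}(o)-\pi_j(o)$.

Given a satisfying assignment, place the tokens of true occurrences left and all others right. This satisfies every constraint.

Conversely, in a valid placement each clause has an occurrence $o$ with $(o,k)$ placed left. The intermediate constraints then force $(o,k-1),\dots,(o,1)$ to be placed left. By the constraints at lane 0, no two such occurrences are complementary, so all of them can be made true. ∎

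**The details.** Put $Q=16K+2k$, $H=Q+9k$ and $D=4H$. The grid has columns $-6,\dots,9k+1$ and rows $-D,\dots,D$, which are $O(\log m)$ columns and $O(m)$ rows. Denote the shapes at lane $j$ by $S_{j,\tau}$, with $\tau\in\{1,2,3\}$. The free cells are the following.

* *Lane $j$* is all of column $9j$.
* *Exit $j$* is column $9j+1$ from row $2K$ upward.
* *Feeder $(j,\tau)$* is column $9j-2\tau$ from row $-H$ to row $(2\tau+1)K-1$. For each $e\in S_{j,\tau}$, a horizontal *door* in row $2\tau K+e$ joins it to lane $j$.
* *Ramp $j$*, for $1\le j\le k$, joins lanes $j-1$ and $j$ in row $8K+2j$.
* The *floor* joins all the lanes in row $-H-2$.

The doors of feeder $(j,\tau)$ pass at least two rows above the feeders $(j,\tau')$ with $\tau'<\tau$. A feeder and its doors are therefore attached to the rest of the grid only where these doors enter lane $j$.

A token of level $j$ and index $z$ becomes a down agent of phase $Q+2z$. It starts in lane $j-1$, and its target is the cell of lane $j$ at Manhattan distance $D$ below the start. Its start row lies in $[Q,H+2K]$. So it starts above all the ramps, and its target is below the floor.

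A constraint at lane $j$ with shape $S_{j,\tau}$ and base $z_0$ becomes an up agent of phase $4\tau K-Q-2z_0$. It starts in feeder $(j,\tau)$, and its target is the cell of exit $j$ at Manhattan distance $D$ above the start. Its start row lies in $[-H,0]$. So it starts below all the doors, and its target is above them.

Distinct constraints at one lane have distinct pairs $(\tau,z_0)$, and hence distinct phases. Together with Lemma 6, this shows that the starts are distinct and the targets are distinct. The token agents form one team and the constraint agents form the other.

The meeting height of the constraint agent above with a token of index $z$ is
$$2\tau K+z-z_0\in(K,7K).\tag{2}$$
Thus it meets the tokens of its own constraint exactly at the rows of its doors.

*Proof of Theorem 2.* Suppose $\phi$ is satisfiable, and take a valid placement. A token of level $j$ changes lanes along ramp $j$ if it is placed right, and along the floor otherwise. A constraint agent at lane $j$ picks a token of its constraint that is not placed in lane $j$. It takes the corresponding door, crosses lane $j$ horizontally, and ascends exit $j$. We check Lemma 1.

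For (a), tokens of equal phase have levels that differ by at least two. Constraint agents of equal phase belong to different lanes. In both cases the paths use disjoint sets of columns.

For (b), every token moves vertically in its assigned lane at the heights in (2). A constraint agent touches a lane in just one cell. Among the tokens that can use this lane, exactly one meets it at that height, and we chose that token to be in another lane.

Condition (c) holds because all agents arrive at time $D$, at distinct targets. This proves the first statement.

For the second, suppose the 2-colored instance has a solution with flowtime at most $ND$. This includes every solution with makespan at most $D$. Give a constraint agent at $(x,y)$ the potential $x+y$, and a token agent the potential $x-y$. For any assignment of targets within the teams, the total potential must rise by $ND$. One step raises an agent's potential by at most one. Hence every agent raises its potential in every step until it finishes, and Lemma 1 applies.

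Every token agent finishes below the floor. Exits end at row $2K$, so a token agent that enters an exit must leave by the ramp crossing it. Above the floor, it can therefore change lanes only along ramps. A token of level $j$ may take ramp $j$, but it is then below ramp $j+1$. So it descends through all the door rows in a single lane, either $j-1$ or $j$. This defines a placement.

Every constraint agent finishes in an exit, so it enters its lane through one of its own doors. By (2) and Lemma 1(b), the corresponding token of its constraint is not in that lane. The placement is valid, and $\phi$ is satisfiable by Lemma 6.

Finally, $|V|=O(m\log m)$ gives $|V|/\log|V|=O(m)$, which yields the lower bound. ∎

## 4 Finding Individually Optimal Solutions in Single-Exponential Time

A search over all configurations of labeled agents takes time $2^{O(|V|\log|V|)}$. We now remove the logarithm. Call an instance *Manhattan* if each agent's distance to its target equals their Manhattan distance. Every instance on an obstacle-free grid has this property.

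**Theorem 3.** *For a Manhattan instance, with all four directions allowed, one can find an individually optimal solution or report that none exists in time $10^{|V|}\cdot|V|^{O(1)}$.*

**Preliminaries.** Give each agent a *class* $(\sigma_1,\sigma_2)\in\{\pm1\}^2$ such that neither $\sigma_1x$ nor $\sigma_2y$ is smaller at its target than at its start. Each step of a shortest path raises exactly one of these two quantities by one. A *group* consists of the agents with the same class and the same initial value of $\sigma_1x+\sigma_2y$. An agent is *active* at time $t$ if its start–target distance exceeds $t$.

**Algorithm.** Let $R_0$ contain the start configuration. Obtain $R_{t+1}$ from $R_t$ by trying every collision-free step in which all active agents move closer to their targets and all others wait. Remove duplicates and store a predecessor for each configuration. An individually optimal solution exists exactly when $R_T\ne\emptyset$, where $T<|V|$ is the largest start–target distance.

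*Proof of Theorem 3.* The search is exhaustive, so only its running time needs proof. Each configuration has at most $2^N\le2^{|V|}$ successors. It remains to show that $|R_t|\le5^{|V|}$.

At time $t$, the active agents of a group lie on a diagonal determined by the group and $t$. Different groups of one class lie on different diagonals. For two active agents of a group, the difference of their $x$-coordinates changes by at most one per step. It is never zero, since they would then collide. Their order along the diagonal is therefore their initial order.

Mark each cell with the class of the active agent in it, or with a blank. Given $t$, this marking determines the position of every active agent, by its class, diagonal and rank. All other agents are at their targets. There are at most $5^{|V|}$ markings. ∎

For 2-colored MAPF on any grid, a $2^{O(|V|)}$ bound for both objectives follows from the standard configuration search. A state records, for each cell, the team of its occupant and whether that occupant has finished. An optimal solution is a shortest path in this state graph, where a step costs one for makespan and the number of unfinished agents for flowtime.

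## 5 Discussion and Conclusion

Under ETH, deciding whether $\Delta=0$ on obstacle-free grids takes time $2^{\Theta(|V|)}$. In particular, no polynomial-time reduction from 3-SAT to this problem uses $o(m)$ cells. Geft's frontier between two and three directions is thus a jump from polynomial to fully exponential time, and it occurs already on five columns. It also follows that, unless P = NP, bounding both $\Delta$ and the width of the grid by constants does not in general make flowtime optimization tractable.

For 2-colored MAPF, a logarithmic gap remains in the exponent. A rectangle of area $A$ admits only $2^{O(A)}$ layouts of obstacles, colored starts and colored targets, while there are $2^{\Omega(m\log m)}$ formulas with $m$ clauses. The area in Theorem 2 is therefore optimal among reductions whose layout determines the formula. This does not exclude other kinds of reductions.

We leave three cases open.

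* **Three or four columns.** With two columns, no obstacles and no left moves, deciding whether $\Delta=0$ is an instance of 2-SAT. Use variables stating that an agent has changed columns by time $t$. Occupying a cell or crossing a vertical edge at a given time is then a single literal. The threshold for hardness with three directions thus lies between three and five columns.
* **Non-Manhattan instances.** For labeled agents on general grids with holes, we do not know whether the upper bound $2^{O(|V|\log|V|)}$ can be improved.
* **Following conflicts.** Unlike Geft's construction, the one in Theorem 1 needs agents to enter cells as others leave them. We do not claim the result when such moves are forbidden.

## References

Banfi, J.; Basilico, N.; and Amigoni, F. 2017. Intractability of time-optimal multirobot path planning on 2D grid graphs with holes. *IEEE Robotics and Automation Letters* 2(4).

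Beneš, V. E. 1964. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal* 43(4).

Demaine, E. D.; Fekete, S. P.; Keldenich, P.; Meijer, H.; and Scheffer, C. 2019. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM Journal on Computing* 48(6).

Eiben, E.; Ganian, R.; and Kanj, I. 2023. The parameterized complexity of coordinated motion planning. In *SoCG*. arXiv:2312.07144.

Geft, T. 2023. Fine-grained complexity analysis of multi-agent path finding on 2D grids. In *SoCS*. arXiv:2305.16303.

Geft, T. 2026. Hardness of multi-agent path finding on trees: A unified approach. In *ESA*. arXiv:2606.06686.

Geft, T.; and Halperin, D. 2022. Refined hardness of distance-optimal multi-agent path finding. In *AAMAS*. arXiv:2203.07416.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4).

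Stern, R.; et al. 2019. Multi-agent pathfinding: Definitions, variants, and benchmarks. In *SoCS*.

Tovey, C. A. 1984. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8(1).

Waksman, A. 1968. A permutation network. *Journal of the ACM* 15(1).

Yu, J. 2016. Intractability of optimal multirobot path planning on planar graphs. *IEEE Robotics and Automation Letters* 1(1).
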